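\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\setcitestyle{authoryear,open={(},close={)}}

\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\TV{\operatorname{TV}}
\def\op{\mathrm{op}}
\def\NP{\mathsf{NP}}
\def\RP{\mathsf{RP}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Computational Breakdown Point for Robust Inference \\ with Intractable Ising Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalised Bayesian methods aim to withstand outliers without evaluating a normalising constant.
We determine how much contamination is compatible with this aim for zero-field Ising models on $d$ spins, whose absolute couplings sum to at most a constant $\lambda$ at each spin.
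Error is the total variation distance between the fitted and the true model.
For every $\lambda$ and every $\eta\in(0,1)$, a polynomial-time estimator built from Stein identities has vanishing error under Huber contamination of level $d^{-1-\eta}$.
For every $\lambda>1$, unless $\NP=\RP$, no polynomial-time procedure can guarantee an error bounded away from one at level $d^{-1+\eta}$.
This worst-case bound applies to every generalised posterior that can be sampled in polynomial time.
Moreover, for $\lambda>1$, tolerating the higher level is computationally equivalent to approximating the normalising constant.
The boundary $\lambda=1$ is sharp, since constant contamination is known to be tolerable for $\lambda<1$.
\end{abstract}

\section{Introduction}

A likelihood is called \emph{intractable} when it is known only up to a normalising constant that is hard to compute.
For clean data this is often no obstacle to estimation.
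Methods based on conditional probabilities or scores never meet the constant, and they learn Ising models of bounded interaction strength in polynomial time, even where approximating the constant is NP-hard \citep{Bresler2015,Klivans2017}.
Contamination is often no obstacle either, since a minimum distance estimator withstands a constant proportion of outliers in any dimension, provided that model probabilities can be evaluated \citep{Yatracos1985}.
\citet{Matsubara2022} set out to overcome both difficulties together.
Their KSD-Bayes posterior replaces the likelihood by a kernel Stein discrepancy, and for continuous data a suitable kernel gives it bounded influence.
They noted that the method is insensitive to the weights of separated modes, and they left open how far contamination can be mitigated for discrete data, taking the Ising model as their example.

This paper asks whether \emph{any} efficient method can overcome both difficulties.
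We consider zero-field Ising models on $d$ spins of fixed \emph{width} $\lambda$, meaning that the absolute couplings at each spin sum to at most $\lambda$.
The data follow Huber's contamination model, and the fitted distribution is to be close to the true one in total variation.
For every $\eta\in(0,1)$ we show that
(1) contamination of level $d^{-1-\eta}$ can be tolerated in polynomial time, whatever the value of $\lambda$;
(2) if $\lambda>1$ and $\NP\neq\RP$, then at level $d^{-1+\eta}$ no polynomial-time procedure can guarantee error at most $0.99$, even with probability $0.01$;
(3) if $\lambda>1$, then a procedure tolerating the higher level exists if and only if the normalising constant can be approximated in polynomial time.
For $\lambda<1$, constant contamination can be tolerated in polynomial time \citep{DKSS2021}.
Thus, assuming $\NP\ne\RP$, the tolerable level falls from a constant to $d^{-1+o(1)}$ as $\lambda$ crosses one.
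The cause is the insensitivity to separated modes: a few outliers remove the evidence that the fitted model has a spurious mode, and excluding that mode by computation is NP-hard.
The lower bound concerns worst-case couplings, and its scope is discussed in Section \ref{sec:conclusion}.

Section \ref{sec:background} fixes the setting, and Section \ref{sec:method} describes the estimator.
The results are stated in Section \ref{sec:theory} and compared with earlier work in Section \ref{sec:conclusion}.
Proofs are in the supplement.

\section{Background} \label{sec:background}

We begin with the model and the form of contamination, which are fixed throughout.

\vspace{5pt}
\noindent\textbf{Standing Assumptions:}
The width $\lambda>0$ does not depend on $d$.
The parameter set $\Theta=\Theta_d(\lambda)$ consists of the symmetric $d\times d$ matrices $\theta$ with zero diagonal and $\max_i\sum_j|\theta_{ij}|\le\lambda$.
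The model is
\[
\P_\theta(x)=\exp(x\cdot\theta x/2)/Z(\theta),\qquad x\in\{-1,1\}^d .
\]
Data are \emph{$\epsilon$-contaminated} if they are independent draws from $(1-\epsilon)\P_\theta+\epsilon\mathbb{C}$, where $\theta\in\Theta$ and the distribution $\mathbb{C}$ are arbitrary and unknown.

\subsection{Notation}

The Euclidean, Frobenius and operator norms are $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_\op$.
Total variation distance is $\TV\in[0,1]$.
The matrix $\operatorname{off}(A)$ is $A$ with its diagonal set to zero.
For a function $g$ on the cube, $\partial_ig$ is half the difference between its values at $x_i=1$ and $x_i=-1$.
A bit $v$ is identified with the sign $2v-1$.
Constants $c,C>0$ may change between lines and may depend on any quantity declared to be fixed.
Algorithms handle real numbers to polynomially many bits, and we suppress the resulting exponentially small errors.

\subsection{Generalised Bayesian Inference}

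A generalised posterior has the form $\pi_n(\theta)\propto\pi(\theta)\exp\{-\beta nL_n(\theta)\}$, for a prior $\pi$, a data-dependent loss $L_n$ and a weight $\beta>0$ \citep{Bissiri2016}.
Losses that avoid $Z(\theta)$ have been developed by \citet{Matsubara2022,Matsubara2024}, \citet{Altamirano2023} and \citet{Wang2026}, among others.
To treat all such choices together, we constrain only their cost.

\begin{definition}[Polynomial-Time Procedure]
A polynomial-time procedure is a randomised algorithm that, for each $d$, reads $n(d)$ observations and returns a fitted model, in total time polynomial in $d$.
\end{definition}

\noindent Drawing a parameter from a generalised posterior is such a procedure whenever the posterior can be sampled in polynomial time.
The probability that the draw is accurate is then the expected posterior mass of the accurate parameters.
The kernel, the weighting function, the prior and $\beta$ may all depend on the data.

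\subsection{Stein Identities}

Let $e_\theta(x):=x-\tanh(\theta x)$, with $\tanh$ acting on coordinates.
Under $\P_\theta$, every function $g$ satisfies
\begin{equation}\label{eq:stein}
\E\big[e_\theta(x)_i\,g(x)\mid x_{-i}\big]=\operatorname{sech}^2\big((\theta x)_i\big)\,\partial_ig(x).
\end{equation}
In particular $\E[e_\theta(x)\cdot Ax]=0$ whenever $A$ has zero diagonal.
These identities do not involve $Z(\theta)$.

\section{Methodology} \label{sec:method}

An error $\Delta$ in the parameter changes log-probabilities by at most $d\|\Delta\|_\op$.
We therefore seek an error in operator norm that is nearly linear in $\epsilon$.
This is achieved in two stages, each use of the data being made on a fresh batch.

\subsection{A Robust Pilot Estimate}

Let $\hat\Sigma$ be the empirical mean of $xx^\top$.
Give the symmetric zero-diagonal matrices the inner product $\operatorname{tr}(A\hat\Sigma B)$.
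In this geometry, run $O(\log d)$ steps of projected gradient descent on $\Theta$, from $0$ and with step size $1/2$, for the pseudo-likelihood loss
\[
l(\vartheta,x):=\sum_i\big\{\log\cosh(\vartheta x)_i-x_i(\vartheta x)_i\big\}.
\]
Each mean gradient is computed by a robust mean estimator, following \citet{Prasad2020}.
Call the result $\tilde\theta$. Its error is of order $\sqrt\epsilon$.

\subsection{A Second-Order Stein Correction}

Put $H:=\tilde\theta+2\lambda I$, which is positive definite.
For each observation $x$ draw $y\sim\mathcal N(Hx,H)$.
This is the Hubbard--Stratonovich augmentation \citep[see][]{Martens2010}.
Writing $\Delta:=\theta-\tilde\theta$, a clean observation has conditional law
\begin{equation}\label{eq:hs}
\P(x\mid y)\propto\exp(y\cdot x+x\cdot\Delta x/2),
\end{equation}
so only the error of the pilot remains as an interaction.
Define
\[
\zeta_i:=(x_i-\tanh y_i)\cosh^2y_i .
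\]
We show that $\operatorname{off}(\E\zeta\zeta^\top)$ equals $\Delta$ up to an error of order $\epsilon$.
The final estimate $\hat\theta$ adds a robust estimate of this matrix to $\tilde\theta$, and projects the sum onto $\Theta$ in operator norm.

\subsection{Limitations of Efficient Methods}

The scale $1/d$ has a simple origin.
Let $w\in\{-1,1\}^d$, and add $-u(w\cdot x/d)^2$ to a log-density, where $u$ is large.
A mode aligned with $w$ loses a factor $e^{-cu}$ in weight.
Configurations uncorrelated with $w$ lose a proportion of about $u/d$, and contamination of that level can restore what they lose.
The data then carry no information about $w$, although a model that omits the added term may put most of its mass on the wrong mode.
The lower bound below constructs models in which this mode cannot be suppressed without solving a satisfiability problem.

\section{Theoretical Assessment} \label{sec:theory}

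Section \ref{sec:upper} gives the guarantee for $\hat\theta$, Section \ref{sec:lower} gives the matching lower bound, and Section \ref{sec:equiv} relates both to the normalising constant.

\subsection{Consistency Below the Threshold} \label{sec:upper}

\begin{theorem}[Consistency] \label{thm:upper}
Fix $\lambda>0$ and $\eta\in(0,1)$.
There is a polynomial-time procedure such that, for all large $d$ and all $\epsilon$-contaminated data with $\epsilon\le d^{-1-\eta}$, its output $\hat\theta\in\Theta$ satisfies
\[
\TV(\P_{\hat\theta},\P_\theta)\le d^{-\eta/2}
\]
with probability at least $0.9$.
\end{theorem}

\noindent See Appendix \ref{apx:upper} for the proof.
No mixing condition is imposed. The degree of the polynomial depends on $\eta$.

\subsection{Breakdown Above the Threshold} \label{sec:lower}

Two intermediate results are needed.
A multigraph on $K$ vertices with edge signs $\sigma_e=\pm1$ defines, for $b>0$, the distribution
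\[
\Pi_b(s)\propto\exp\Big(b\sum_{e=uv}\sigma_es_us_v\Big),\qquad s\in\{-1,1\}^K .
\]
For an integer $t$ and a power of two $N\ge t$, put $\ell:=t\log_2N$.
Identify $j\in\F_2^\ell$ with a polynomial of degree less than $t$ over $\F_N$, and let $w(j)\in\{-1,1\}^N$ list the first bits of its $N$ values.
Each of these bits is linear in $j$, and for uniform $j$ any $t$ of them are independent and uniform.

The first lemma gives a model with two families of ground states.
One family is easy to sample.
The other is larger and encodes a satisfying assignment, but its low-order marginals reveal only a single word $w_*$.

\begin{lemma}[Hidden Ground States] \label{lem:hidden}
Fix integers $t,\gamma\ge1$. There is a constant $D$, depending only on $t$, with the following property.
Let $\varphi$ be a Boolean formula in $k\le N$ variables, of size at most $N$, with a unique satisfying assignment $z_*$.
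Let $M\in\F_2^{\ell\times k}$ and $w_*:=w(Mz_*)$.
From $(\varphi,M)$ one can build, in time polynomial in $N$, a signed multigraph of degree at most $D$ on $K\le CN\log N$ vertices, including vertices labelled $0,\dots,N$.
Writing $o(s):=(s_0s_1,\dots,s_0s_N)$, there are disjoint sets $\A,\B\subset\{-1,1\}^K$ such that:
\begin{enumerate}
\item[(1)] $|\B|=2^\gamma|\A|$ and $\Pi_b$ is constant on $\A\cup\B$. If $b\ge k+\log K$, then $\Pi_b(\A\cup\B)\ge1-e^{-b}$.
\item[(2)] A uniform element $s$ of $\A$ can be generated from independent fair bits, $N$ of which form $o(s)$, so that each $s_v$ depends on at most $D$ bits. This generator is also built from $(\varphi,M)$ in polynomial time.
\item[(3)] On $\B$ we have $o(s)=w_*$. For any set $I$ of at most $t$ vertices, the law of $s_I$ given $o(s)$, for $s$ uniform on $\A$, depends on at most $t$ coordinates of $o(s)$. At $o(s)=w_*$ it equals the law of $s_I$ for $s$ uniform on $\B$.
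\end{enumerate}
\end{lemma}

\noindent The proof, in Appendix \ref{apx:hidden}, adapts the private circuits of \citet{Ishai2003}.
The width of $\Pi_b$ grows with $b$. The second lemma reduces it to any constant above one.

\begin{lemma}[Simulation at Bounded Width] \label{lem:lift}
Fix $\lambda'>1$, $\alpha>0$, $D\ge2$ and $C_1>0$. There is $\rho>0$ such that the following holds for all large $K$.
From a signed multigraph of degree at most $D$ on $K$ vertices one can build, in polynomial time, a zero-field Ising model $\mu$ of width at most $\lambda'$ on at most $CK^{1+\alpha}$ spins.
Its spins include disjoint blocks of equal size, one for each vertex $v$, with means $\bar x_v$.
One can also build a polynomial-time map $x=\Psi(s,\omega)$, where $\omega$ is an independent random seed, such that:
\begin{enumerate}
\item[(1)] For some $b\ge K^{\alpha/13}$, the law of $\Psi(s,\omega)$ with $s\sim\Pi_b$ is within $K^{-C_1}$ of $\mu$ in total variation.
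\item[(2)] For fixed $\omega$, each spin depends on at most two known coordinates of $s$.
\item[(3)] $\bar x_v=s_va_v(\omega)$, where $a_v(\omega)\in[\rho/2,1]$.
\end{enumerate}
\end{lemma}

\noindent See Appendix \ref{apx:lift} for the proof.

In the main result the procedure may leave the model.
A \emph{model of order $\kappa$} is a distribution on the cube proportional to $e^{G}$, where $G$ is an explicitly given polynomial of degree at most $\kappa$, with no bound on its coefficients.
Every Ising model has order two.

\begin{theorem}[Computational Breakdown] \label{thm:lower}
Fix $\lambda>1$, $\eta,\delta\in(0,1)$ and $\kappa\ge2$.
Suppose that a polynomial-time procedure returns a model $\hat\P$ of order $\kappa$ and that, for all large $d$ and all $\epsilon$-contaminated data with $\epsilon=d^{-1+\eta}$,
\[
\Pr\big(\TV(\hat\P,\P_\theta)\le1-\delta\big)\ge\delta .
\]
Then $\NP=\RP$.
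\end{theorem}

\noindent See Appendix \ref{apx:lower} for the proof.

\begin{remark}
Suppose that $\lambda>1$ and $\NP\ne\RP$, and consider any generalised posterior over Ising models that can be sampled in polynomial time.
Then there are arbitrarily large $d$, and data contaminated at level $d^{-0.99}$, for which the models within total variation $0.99$ of the truth have expected posterior mass below $0.01$.
This holds whether or not its influence function is bounded.
\end{remark}

\subsection{Equivalence with the Normalising Constant} \label{sec:equiv}

The obstruction in Theorem \ref{thm:lower} disappears exactly when the likelihood becomes tractable.

\begin{theorem}[Equivalence] \label{thm:equiv}
Fix $\lambda>1$. The following are equivalent:
\begin{enumerate}
\item[(a)] A procedure as in Theorem \ref{thm:lower} exists for some $\eta,\delta,\kappa$.
\item[(b)] For every $\delta>0$ there is a polynomial-time procedure that, for every $\epsilon$ and all $\epsilon$-contaminated data, returns $\hat\theta\in\Theta$ with $\TV(\P_{\hat\theta},\P_\theta)\le2\epsilon+\delta$, with probability at least $0.9$.
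\item[(c)] There is a fully polynomial randomised approximation scheme for $Z(\theta)$, $\theta\in\Theta_d(\lambda)$.
\item[(d)] $\NP=\RP$.
\end{enumerate}
\end{theorem}

\noindent See Appendix \ref{apx:equiv} for the proof.
For $\lambda<1$, which is Dobrushin's condition, \citet{DKSS2021} attain total variation error $O(\epsilon\log(1/\epsilon))$ in polynomial time for all $\epsilon$ below a constant.
The hypothesis $\lambda>1$ in Theorem \ref{thm:lower} therefore cannot be lowered unless $\NP=\RP$, except possibly to include $\lambda=1$.

\section{Conclusion} \label{sec:conclusion}

Earlier work bearing on these results is of three kinds.
(1) \emph{Robust algorithms.}
\citet{DKSS2021} obtain dimension-free total variation error under Dobrushin's condition.
At arbitrary bounded width, \citet{Lindgren2018} control the error of individual couplings, which does not give a dimension-free bound in total variation.
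(2) \emph{Computational lower bounds.}
For robust Ising estimation, \citet{DKS2022} show that the factor $\log(1/\epsilon)$ is necessary for statistical query algorithms at high temperature.
Estimation from sufficient statistics alone is NP-hard \citep{BGS2014,Montanari2015}, as is likelihood optimisation in some families where score matching succeeds \citep{Pabbaraju2023}.
These two obstacles can be avoided by changing the estimator, whereas that of Theorem \ref{thm:lower} cannot.
\citet{Bezakova2020} prove hardness of identity testing for Ising models of growing width.
(3) \emph{Insensitivity to modes.}
\citet{Wenliang2020} and \citet{Koehler2023} analyse this weakness for score-based losses.
Theorem \ref{thm:lower} shows that under slight contamination every polynomial-time procedure shares it, unless $\NP=\RP$.

The reduction borrows several ideas.
The use of phases as logical spins is due to \citet{Sly2010}, and Curie--Weiss gadgets appear in \citet{Galanis2024}.
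Encodings whose local marginals can be simulated were used for hardness by \citet{Broadbent2022}.
Recovering a witness from lists of its possible short encodings is in the spirit of \citet{Sivakumar1999}.

For Ising models of width above one, then, the normalising constant can be avoided with clean data, but tolerating contamination of level $d^{-1+\eta}$ is as hard as approximating it.
This does not conflict with the theory of \citet{Matsubara2022}, which concerns fixed dimension and infinitesimal contamination.
Our hard instances are specially constructed, so the lower bound says nothing about planar lattices or ferromagnets.
It concerns the fitted distribution, and does not preclude accurate estimation of individual couplings.
Nor does it cover procedures that return an arbitrary sampler or circuit in place of a model of fixed order.
The case $\lambda=1$, and contamination within a factor $d^{o(1)}$ of $1/d$, remain open.

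\appendix

\begin{center}
\LARGE\textbf{Supplementary Material}
\end{center}

Appendix \ref{apx:facts} states the published results that we use, Appendix \ref{apx:proofs} proves the three theorems, and Appendix \ref{apx:aux} proves the lemmas.

\section{Background Results} \label{apx:facts}

\begin{enumerate}
\item[(F1)] \emph{Robust means} \citep{DKP2020}.
Let a distribution on $\R^p$ have covariance at most $\sigma^2I$, and let $\epsilon$ be small.
Under contamination of level $\epsilon$, its mean can be estimated within $C\sigma\sqrt\epsilon$ with probability $1-\tau$, using time and samples polynomial in $p$, $1/\epsilon$ and $\log(1/\tau)$.

\item[(F2)] \emph{Robust covariances} (the algorithm of \citealp{KSS2018}, with the certificates of \citealp{DHPT2025}).
Fix $C_0$ and an even $k\ge4$.
Let $X\in\R^d$ be centred, with covariance at least $I$, and with $(\E|v\cdot X|^j)^{1/j}\le C_0\sqrt j\,|v|$ for all $v$ and all $j\ge1$.
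Under contamination of small level $\epsilon$, the covariance can be estimated within $C\epsilon^{1-2/k}$ in operator norm with probability $0.99$, using time and samples polynomial in $d$ and $1/\epsilon$.

\item[(F3)] \emph{Anti-concentration} \citep[Chapter 9]{ODonnell2014}.
A nonzero polynomial $f$ of degree at most $p$ in independent fair bits satisfies $\Pr(f^2>\E f^2/4)\ge9^{1-p}/16$.

\item[(F4)] \emph{Sensitivity} \citep{DRST2014}.
Let $f$ be a polynomial of fixed degree at most $\kappa$ in $T$ independent fair bits.
Flipping a uniformly chosen bit changes the indicator of $\{f\ge0\}$ with probability at most $CT^{-1/2^\kappa}$.

\item[(F5)] \emph{Projective contraction} \citep{Birkhoff1957}.
For a matrix $U$ with positive entries, let $\operatorname{diam}U$ be the largest value of $\log(U_{ij}U_{i'j'}/U_{ij'}U_{i'j})$.
Then $\operatorname{diam}(UU')\le\tanh(\frac14\operatorname{diam}U)\operatorname{diam}U'$.
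Positive diagonal scalings do not change $\operatorname{diam}$.

\item[(F6)] \emph{Decoding and isolation} \citep{GL1989,VV1986}.
Given a randomised sign-valued oracle whose correlation with $(-1)^{v\cdot z}$, over uniform $v\in\F_2^k$, is at least $\xi$, a list containing $z$ can be found with probability $2/3$ in time polynomial in $k/\xi$.
If the solution of every uniquely satisfiable formula can be found in randomised polynomial time, then $\NP=\RP$.

\item[(F7)] \emph{Counting.}
Sums of exponentially many efficiently computable nonnegative weights can be approximated to inverse-polynomial relative error, in polynomial time with an oracle in the polynomial hierarchy $\mathsf{PH}$ \citep{Stockmeyer1985}.
If $\NP=\RP$, then $\mathsf{PH}\subseteq\mathsf{BPP}$ \citep{Zachos1988}.
Unless $\NP=\RP$, there is no fully polynomial randomised approximation scheme for the zero-field Ising normalising constant with coupling $-b$ on graphs of degree $D\ge3$ when $(D-1)\tanh b>1$ \citep{SlySun2014,Galanis2016}.
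\end{enumerate}

\section{Proofs of Theoretical Results} \label{apx:proofs}

\subsection{Proof of Theorem \ref{thm:upper} (Consistency)} \label{apx:upper}

\begin{proof}
Contamination at one level is also contamination at any higher level, so take $\epsilon=d^{-1-\eta}$.
Expectations refer to clean data.

\vspace{5pt}\noindent\textbf{Part (a): The pilot.}
By Lemma \ref{lem:var} in Appendix \ref{apx:var}, $\Sigma:=\E xx^\top\succeq cI$.
Contamination changes this matrix by at most $\epsilon d=o(1)$ in operator norm.
With polynomially many observations we therefore have $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$, with probability $1-o(1)$.
On this event $\|A\|^2:=\operatorname{tr}(A\hat\Sigma A)$ is within a factor two of $\E|Ax|^2$, and $\|A\|_F\le C\|A\|$.

The first two derivatives of $l(\vartheta,x)$ in direction $A$ are
\[
-e_\vartheta(x)\cdot Ax\qquad\text{and}\qquad\sum_i\operatorname{sech}^2\big((\vartheta x)_i\big)(Ax)_i^2 .
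\]
Hence $\E\,l(\cdot,x)$ has zero gradient at $\theta$, and on $\Theta$ its Hessian form lies between $c\|A\|^2$ and $2\|A\|^2$.
An exact projected gradient step of size $1/2$ thus contracts the distance to $\theta$ by a factor $1-c$.

We have $|e_\vartheta(x)-e_\theta(x)|\le|(\vartheta-\theta)x|$ and $|Ax|^2\le d\|A\|_F^2$.
Together with Lemma \ref{lem:var}, these give
\[
\E\big(e_\vartheta(x)\cdot Ax\big)^2\le C\big(1+d\|\vartheta-\theta\|^2\big)\|A\|^2 .
\]
If the current iterate is within $R$ of $\theta$, then (F1) estimates the gradient within $C\sqrt\epsilon(1+\sqrt dR)$, with probability $1-1/d$.
Since $\epsilon d\to0$, the next iterate is within $(1-c/2)R+C\sqrt\epsilon$.
Initially $R=2\lambda\sqrt d$ suffices.
After $O(\log d)$ steps, with probability $1-o(1)$, the error $\Delta=\theta-\tilde\theta$ satisfies
\begin{equation}\label{eq:pilot}
\|\Delta\|_F^2+\E|\Delta x|^2\le C\epsilon .
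\end{equation}
Condition on such a pilot. In particular $|\Delta v|\le C\sqrt{\epsilon d}=o(1)$ for all $v\in[-1,1]^d$.

\vspace{5pt}\noindent\textbf{Part (b): The second-order identity.}
Let $\E_y$ denote expectation under the product law proportional to $e^{y\cdot x}$, and put $q(x):=x\cdot\Delta x/2$.
For every $g$ we have $\E_y[\zeta_ig]=\E_y[\partial_ig]$.
By \eqref{eq:hs}, for $i\ne j$,
\[
\E[\zeta_i\zeta_j\mid y]=\frac{\E_y[\partial_i\partial_je^q]}{\E_y[e^q]}=\E\big[e^{-q}\partial_i\partial_je^q\mid y\big].
\]
Write $u:=\Delta x$, $a:=u_i-\Delta_{ij}x_j$ and $a':=u_j-\Delta_{ij}x_i$. Summing over the four values of $(x_i,x_j)$ gives
\[
e^{-q}\partial_i\partial_je^q=e^{-ax_i-a'x_j-\Delta_{ij}x_ix_j}\big(\sinh\Delta_{ij}\cosh a\cosh a'+\cosh\Delta_{ij}\sinh a\sinh a'\big).
\]
All the arguments are $o(1)$, so this differs from $\Delta_{ij}$ by at most $C(|\Delta_{ij}|+|u_i|)(|\Delta_{ij}|+|u_j|)$.
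The matrix of these bounds has Frobenius norm at most $C(\|\Delta\|_F+|u|)^2$.
Taking expectations and using \eqref{eq:pilot},
\begin{equation}\label{eq:second}
\big\|\operatorname{off}(\E\zeta\zeta^\top)-\Delta\big\|_F\le C\epsilon .
\end{equation}

\vspace{5pt}\noindent\textbf{Part (c): Tails.}
Given $x$, each $y_i$ is Gaussian with mean in $[-3\lambda,3\lambda]$ and variance $2\lambda$.
Also $|\zeta_i|\le e^{2|y_i|}$, so $\E\zeta_i^4\le C$.
Replace $\zeta$ by zero when $\max_i|y_i|>(\log d)^{2/3}$.
This event has probability smaller than any power of $1/d$, so \eqref{eq:second} persists by Cauchy--Schwarz.
Now $|\zeta_i|\le\varsigma:=\exp\{2(\log d)^{2/3}\}=d^{o(1)}$.

Let $\xi:=x-\tanh y$.
Up to a function of $y$, the form $q$ equals $q_1:=(\Delta\tanh y)\cdot\xi+\xi\cdot\Delta\xi/2$.
Under $\E_y$ the $\xi_i$ are independent, centred and bounded.
Thus $\E_yq_1=0$ and $\E_ye^{q_1}\ge1$.
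Since $|\Delta\tanh y|$ and $\|\Delta\|_F$ are $o(1)$, the Hoeffding and Hanson--Wright inequalities give $\E_ye^{2q_1}\le C$.
The $\zeta_i$ are also independent and centred under $\E_y$, whence
\[
\E\big[|v\cdot\zeta|^j\mid y\big]\le C\big(\E_y|v\cdot\zeta|^{2j}\big)^{1/2}\le\big(C\varsigma\sqrt j\,|v|\big)^j .
\]

\vspace{5pt}\noindent\textbf{Part (d): The correction.}
Multiply $\zeta/\varsigma$ by an independent fair sign and add an independent standard Gaussian vector.
The result has covariance $I+\varsigma^{-2}\E\zeta\zeta^\top$ and satisfies the hypotheses of (F2).
Applying the same randomised map to contaminated data preserves the contamination level.
So (F2) and \eqref{eq:second} give an estimate of $\Delta$ within $C\varsigma^2\epsilon^{1-2/k}$ in operator norm.
Projection onto the convex set $\Theta$ at most doubles the error of the resulting estimate of $\theta$.

Finally, $|\log\P_{\hat\theta}(x)-\log\P_\theta(x)|\le d\|\hat\theta-\theta\|_\op$ for every $x$. Therefore
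\[
\TV(\P_{\hat\theta},\P_\theta)\le d^{\,1+o(1)-(1+\eta)(1-2/k)},
\]
which is at most $d^{-\eta/2}$ for a large enough fixed $k$ and all large $d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower} (Computational Breakdown)} \label{apx:lower}

\begin{proof}
Let $\varphi$ be a formula in $k$ variables, of size $|\varphi|\ge k$, with a unique satisfying assignment $z_*$.
By (F6), it suffices to find $z_*$ in randomised polynomial time.
Set
\[
t:=4\kappa,\qquad\alpha:=\eta/2,\qquad\lambda':=(1+\lambda)/2,\qquad L:=\log(8/\delta).
\]
Let $D$ be as in Lemma \ref{lem:hidden}, and let $c_0:=9^{1-2\kappa D}/16$.
The integers $T$ and $\gamma$ are large constants, chosen below in terms of $\delta$ and $\kappa$.
Let $N$ be the least power of two exceeding $|\varphi|^{26/\alpha}$.
Limits are taken as $N\to\infty$.

\vspace{5pt}\noindent\textbf{Part (a): The instance.}
Draw independent uniform matrices $M_1,\dots,M_T\in\F_2^{\ell\times k}$.
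For each $i$, apply Lemma \ref{lem:hidden} to $(\varphi,M_i)$ and then apply Lemma \ref{lem:lift}.
This gives sets $\A_i,\B_i$, a model $\mu_i$ and a map $\Psi_i$.
The choice of $N$ ensures $b\ge k+\log K$.
The $T$ copies together have $d$ spins, where $N\le d\le C(N\log N)^{1+\alpha}$.
Choose $C_1$ so large that $\tau:=N^{-C_1}$ satisfies $n(d)\tau\to0$.

Let $\Q_i$ and $\Q_i'$ be the laws of $\Psi_i(s,\omega)$ for $s$ uniform on $\A_i$ and on $\B_i$, respectively.
The two lemmas give
\begin{equation}\label{eq:mix}
\TV\Big(\mu_i,\ \frac{\Q_i+2^\gamma\Q_i'}{1+2^\gamma}\Big)\le2\tau .
\end{equation}
The reduction runs the procedure on $n(d)$ independent draws from $\Q:=\bigotimes_i\Q_i$, which it can generate without knowing $z_*$.

We show that these are, in effect, contaminated data.
On copy $i$ define
\[
h_i(x):=(\log N)^2\Big(\frac1N\sum_{v=1}^Nw(M_iz_*)_v\,\bar x_v\Big)^2 ,
\]
and let $\P_\theta$ be the product of the laws proportional to $\mu_ie^{-h_i}$.
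This is a zero-field Ising model.
The term $h_i$ adds at most $2(\log N)^2/N$ to the width, so $\theta\in\Theta$ for large $N$.

Under $\Q_i'$ we have $h_i\ge\rho^2(\log N)^2/4$, so $e^{-h_i}=o(\tau)$.
Under $\Q_i$ the word $o(s)$ is uniform and independent of the moduli $a_v(\omega)$, so $\E h_i\le(\log N)^2/N$.
Let $\tilde\P$ be the law proportional to $\Q\exp(-\sum_ih_i)$.
Since $0\le e^{-h_i}\le1$, \eqref{eq:mix} gives $\TV(\P_\theta,\tilde\P)\le C\tau$.
Moreover, pointwise,
\[
\Q\ge\E_\Q\big[e^{-\sum_ih_i}\big]\,\tilde\P\ge\big(1-T(\log N)^2/N\big)\tilde\P\ge(1-\epsilon)\tilde\P ,
\]
where the last step uses $(1+\alpha)(1-\eta)<1$.
Hence $\Q=(1-\epsilon)\tilde\P+\epsilon\mathbb{C}$ for some distribution $\mathbb{C}$.
The whole simulated dataset is within $Cn(d)\tau=o(1)$, in total variation, of a sample from $(1-\epsilon)\P_\theta+\epsilon\mathbb{C}$.
So, with probability at least $\delta-o(1)$, the output satisfies $\TV(\hat\P,\P_\theta)\le1-\delta$.
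Call such an output \emph{accurate}.

\vspace{5pt}\noindent\textbf{Part (b): An accurate output suppresses the hidden states.}
Fix the matrices and an accurate output, and let $\mu:=\bigotimes_i\mu_i$.
Let $E$ be the event that the block signs of every copy $i$ lie in $\A_i$.
Let $E_i$ be the same event with $\A_i$ replaced by $\B_i$ in copy $i$ alone.
By \eqref{eq:mix}, the law $\mu(\cdot\mid E)$ is within $o(1)$ of $\Q$, and hence of $\P_\theta$.
Likewise $\mu(\cdot\mid E_i)$ is within $o(1)$ of the law $\Q^{(i)}$ obtained from $\Q$ on replacing $\Q_i$ by $\Q_i'$, and $\mu(E_i)/\mu(E)\to2^\gamma$.

Define
\[
F(x):=\log\frac{\hat\P(x)\,\mu(E)}{\mu(x)} .
\]
This is a polynomial of degree at most $\kappa$, which the reduction knows up to an additive constant.
On $E$, the function $e^F$ is the ratio of $\hat\P$ to $\mu(\cdot\mid E)$.
Thus, for large $N$,
\[
\E_\mu[\min(1,e^F)\mid E]=1-\TV\big(\hat\P,\mu(\cdot\mid E)\big)\ge\delta/2,\qquad\E_\mu[e^F\mid E]\le1 .
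\]
The regions $F<-L$ and $F>L$ each contribute at most $e^{-L}=\delta/8$ to the first expectation. Therefore
\begin{equation}\label{eq:slab}
\Q(|F|\le L)\ge\delta/4-o(1).
\end{equation}
On the other hand, $\E_\mu[e^F\mid E_i]=\hat\P(E_i)\mu(E)/\mu(E_i)\le2^{-\gamma}+o(1)$. Markov's inequality gives
\begin{equation}\label{eq:low}
\Q^{(i)}(F>-\gamma/4)\le e^{-\gamma/4}+o(1).
\end{equation}

\vspace{5pt}\noindent\textbf{Part (c): Restriction to one copy.}
Choose $i$ uniformly from $\{1,\dots,T\}$.
Draw the seeds of all the copies, and draw the signs of each copy $i'\neq i$ uniformly from $\A_{i'}$.
With these fixed, $F$ becomes a function $f(s)$ of the signs of copy $i$.
By Lemma \ref{lem:lift}(2), it is an explicit sum of functions of at most $2\kappa$ signs each.
Write $\Pr_\A,\E_\A$ and $\Pr_\B,\E_\B$ for the uniform laws on $\A_i$ and $\B_i$, and put
\[
p:=\Pr\nolimits_\A(|f|\le L),\qquad p':=\Pr\nolimits_\B(f>-\gamma/4).
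\]

The quantity $\E[2p(1-p)]$ is the probability that resampling the signs of a random copy changes the indicator of $\{|F|\le L\}$.
To bound it, fix all the seeds, draw two independent sign vectors for every copy, and select between them with $T$ fair bits.
Each monomial of $F$ involves at most $\kappa$ copies, so $F$ has degree at most $\kappa$ in these bits.
Applying (F4) to $L-F$ and $L+F$ gives $\E[p(1-p)]\le C_\kappa T^{-1/2^\kappa}$, with $C_\kappa$ depending only on $\kappa$.
By \eqref{eq:slab}, for large $T$ and $N$,
\[
\Pr(p>1-c_0)\ge\E p-\frac{\E[p(1-p)]}{c_0}\ge\frac\delta8 .
\]
By \eqref{eq:low}, $\Pr(p'>1/2)\le\delta/16$ for large $\gamma$ and $N$.

By Lemma \ref{lem:hidden}(2), on $\A_i$ the function $f$ is a polynomial of degree at most $2\kappa D$ in independent fair bits.
So (F3) shows that $p>1-c_0$ implies $\E_\A f^2\le4L^2$, and in particular $|\E_\A f|\le2L$.
Take $\gamma>8L$.
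With probability at least $\delta/16$ we then have both
\begin{equation}\label{eq:good}
\operatorname{Var}_\A f\le4L^2,\qquad\E_\B(f-\E_\A f)^2\ge\Gamma:=\tfrac12(\gamma/4-2L)^2 .
\end{equation}

\vspace{5pt}\noindent\textbf{Part (d): A list of candidates.}
For $o\in\{-1,1\}^N$ put
\[
V(o):=\E_\A\big[(f-\E_\A f)^2\mid o(s)=o\big]\ge0 .
\]
This does not depend on the unknown additive constant in $f$.
The square is a sum of polynomially many functions of at most $4\kappa=t$ signs each.
By Lemma \ref{lem:hidden}(2), both $V(o)$ and $\operatorname{Var}_\A f$ can thus be computed in polynomial time.
By Lemma \ref{lem:hidden}(3), $V$ is a sum of functions of at most $t$ coordinates each, and
\[
V\big(w(M_iz_*)\big)=\E_\B(f-\E_\A f)^2,\qquad2^{-\ell}\sum_{j\in\F_2^\ell}V\big(w(j)\big)=\operatorname{Var}_\A f .
\]
The second identity uses the $t$-wise independence of $w(j)$.

The reduction forms the list $\mathcal L:=\{j:V(w(j))\ge\Gamma\}$ if $\operatorname{Var}_\A f\le4L^2$, and the empty list otherwise.
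This takes polynomial time, because $2^\ell=N^t$.
For every output, accurate or not, Markov's inequality gives $|\mathcal L|\le2^\ell\cdot4L^2/\Gamma$.
We take $\gamma$ so large that this is at most $2^\ell\delta^2/64$.
Under \eqref{eq:good}, the list contains $M_iz_*$.

The index $i$ is independent of the matrices and of the output, so it may be chosen first, with $M_i$ supplied as an input.
We have therefore obtained a randomised polynomial-time algorithm that maps a uniform matrix $M$ to a list with
\begin{equation}\label{eq:list}
\Pr(Mz_*\in\mathcal L)\ge\delta^2/32,\qquad2^{-\ell}|\mathcal L|\le\delta^2/64 .
\end{equation}

\vspace{5pt}\noindent\textbf{Part (e): Decoding.}
For $u\in\F_2^\ell$ let $\hat{\mathcal L}(u):=2^{-\ell}\sum_{j\in\mathcal L}(-1)^{u\cdot j}\in[-1,1]$.
Fourier inversion and \eqref{eq:list} give
\[
\sum_{u\ne0}\E\big[\hat{\mathcal L}(u)(-1)^{u\cdot Mz_*}\big]\ge\delta^2/64 .
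\]
Some $u\ne0$ thus contributes at least $\delta^2N^{-t}/64$.
For that $u$ define an oracle as follows.
Given $v\in\F_2^k$, draw $M$ uniformly subject to $M^\top u=v$, compute $\mathcal L$, and return a random sign with mean $\hat{\mathcal L}(u)$.
If $v$ is uniform then so is $M$, so the oracle has correlation at least $\delta^2N^{-t}/64$ with $(-1)^{v\cdot z_*}$.
Run the decoder of (F6) for every $u\ne0$, and test each candidate in $\varphi$.
This finds $z_*$ with probability at least $2/3$, in time polynomial in $|\varphi|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:equiv} (Equivalence)} \label{apx:equiv}

\begin{proof}
Clearly (b) implies (a), and (a) implies (d) by Theorem \ref{thm:lower}.
By (F7), (d) implies (c).
Since $\lambda>1$, we have $(D-1)\tanh(\lambda/D)>1$ for large $D$, so (F7) also shows that (c) implies (d).

It remains to deduce (b) from (d).
We use the estimator of \citet{Yatracos1985}, applied to Ising models by \citet{Devroye2020}.
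Let $\mathcal Y$ be the class of subsets of the cube of the form $\{x:x\cdot Ax>a\}$.
It has VC dimension $O(d^2)$, and each member can be described by integer coefficients with polynomially many bits.
It contains every set $\{x:\P_\vartheta(x)>\P_{\vartheta'}(x)\}$.
With $\P_n$ the empirical distribution, put
\[
\mathcal D(\vartheta):=\max_{Y\in\mathcal Y}|\P_\vartheta(Y)-\P_n(Y)| .
\]
For $n\ge Cd^2/\delta^2$, the VC inequality gives $\mathcal D(\theta)\le\epsilon+\delta/4$ with probability $0.95$.

By (F7), the probabilities $\P_\vartheta(Y)$ can be approximated with a $\mathsf{PH}$ oracle.
Maximising over $Y$, and minimising over a grid in $\Theta$ of mesh $c\delta/d^2$, adds only finitely many levels of quantifiers.
Under (d) we can therefore find, in polynomial time and with probability $0.95$, a point $\hat\theta\in\Theta$ with $\mathcal D(\hat\theta)\le\inf_\Theta\mathcal D+\delta/2$.
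Then $\TV(\P_{\hat\theta},\P_\theta)\le\mathcal D(\hat\theta)+\mathcal D(\theta)\le2\epsilon+\delta$.
\end{proof}

\section{Auxiliary Theoretical Results} \label{apx:aux}

\subsection{Variance Bounds} \label{apx:var}

Bounds of the following type go back to \citet{Chatterjee2007}.

\begin{lemma}[Variance of Stein Statistics] \label{lem:var}
Let $x\sim\P_\theta$ with $\theta\in\Theta$.
Let $u:=Ax+v$, where $A$ is symmetric with zero diagonal and $v\in\R^d$.
Then $\E(e_\theta(x)\cdot u)^2\le C(\E|u|^2+\|A\|_F^2)$.
Moreover $\E xx^\top\succeq cI$.
The constants depend only on $\lambda$.
\end{lemma}

\begin{proof}
Write $e:=e_\theta(x)$. The diagonal terms of $(e\cdot u)^2$ contribute at most $4\E|u|^2$.
For $i\neq j$, let $\E'$ denote expectation given all spins other than $x_i,x_j$.
Since $|\partial_ie_j|\le|\theta_{ij}|$, the identity \eqref{eq:stein} and its counterpart at $j$ bound each of
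\[
|\E'e_ie_j|,\qquad|\E'e_ie_jx_j|,\qquad|\E'e_ie_jx_i|
\]
by $|\theta_{ij}|$.
Write $u_i=a+A_{ij}x_j$ and $u_j=a'+A_{ij}x_i$, where $a,a'$ do not depend on $x_i,x_j$. Then
\[
|\E'e_iu_ie_ju_j|\le|\theta_{ij}|(|a|+|A_{ij}|)(|a'|+|A_{ij}|)+4A_{ij}^2\le C|\theta_{ij}|\,\E'(u_i^2+u_j^2)+CA_{ij}^2 .
\]
Summing over $i\ne j$ and using the width bound proves the first claim.
Next, \eqref{eq:stein} gives $\E[(v\cdot e)(v\cdot x)]\ge\operatorname{sech}^2(\lambda)|v|^2$, while the first claim with $A=0$ gives $\E(v\cdot e)^2\le C|v|^2$.
Cauchy--Schwarz yields $\E(v\cdot x)^2\ge c|v|^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:hidden} (Hidden Ground States)} \label{apx:hidden}

\begin{proof}
\textbf{Part (a): A circuit.}
The inputs are a bit $\iota$ and strings $z\in\{0,1\}^k$, $z'\in\{0,1\}^\gamma$ and $r\in\{0,1\}^N$.
One output bit \emph{accepts} exactly in the two cases
\[
\text{(A)}\quad\iota=0,\ z=0,\ z'=0;\qquad\qquad\text{(B)}\quad\iota=1,\ \varphi(z)\text{ is true}.
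\]
There are $N$ further outputs, given by $o_v=r_v$ if $\iota=0$ and $o_v=w(Mz)_v$ if $\iota=1$.
Each bit of $w$ is a parity of at most $\ell$ bits.
So the circuit can be built from $O(N\log N)$ NAND gates of bounded fan-out, with $r_v$ used only in the selection of $o_v$.
In case (A), every wire is then constant or a function of a single $r_v$.

\vspace{5pt}\noindent\textbf{Part (b): Masking.}
Let $q:=2t+1$, and take sums modulo two.
Represent each wire by $q$ \emph{shares} whose sum is its value.
The shares of the inputs are free bits.
Consider a gate whose inputs have shares $(a_i)$ and $(a_j')$.
The $q^2$ products $a_ia_j'$, together with the constant $1$, sum to the value of the gate.
Form a $(q^2+1)\times q$ matrix whose first $q-1$ columns are new free bits, and whose last column makes the row sums equal to these $q^2+1$ bits.
The column sums are the shares of the gate's output.
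For each output of the circuit, the shares are also summed to give its value.

Implement these operations by NAND gates, one row or column at a time.
The resulting \emph{masked circuit} has size $O(N\log N)$, and fan-out bounded in terms of $t$.
Each of its wires is a function of one of the following: a single share; one row and the at most two shares defining its sum; one column; or the shares of one output.

Let the free bits be uniform, and condition on the input to the original circuit.
At each gate, the first $q-1$ column sums are uniform and independent of everything computed earlier.
Hence the sharings of different wires are independent, each being uniform subject to its sum.
Given all the sharings, the matrices are independent, each being uniform subject to its row and column sums.

Now inspect $t$ wires of the masked circuit.
They involve at most $t$ rows and $t$ columns of any matrix, so at least one row and one column are not involved.
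Any filling of the involved rows and columns that has the correct sums can be completed, because the remaining row sums and column sums have the same total.
The number of completions does not depend on the filling.
The involved entries are therefore uniform subject only to their own sums.
It follows that, given the sharings, the law of the $t$ wires depends only on at most $2t$ individual shares and on the sharings of at most $t$ outputs.
Since $2t<q$, the shares taken from any other wire are independent and uniform.
We conclude:
\begin{quote}
$(*)$ The law of any $t$ wires of the masked circuit depends on the original input only through the values of at most $t$ outputs, which are determined by the choice of wires.
\end{quote}

\vspace{5pt}\noindent\textbf{Part (c): An energy function.}
Introduce a spin for each wire of the masked circuit, and a \emph{reference spin} $s_g$ for each of its gates $g$.
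At gate $g$, read the spin $s_u$ of a wire as the bit $(1+s_gs_u)/2$.
If the inputs read $a,a'$ and the output reads $1-a''$, charge
\[
aa'-2(a+a')a''+3a'' ,
\]
computed in the integers.
This is zero if the gate is computed correctly, and a positive integer otherwise.
Arrange the reference spins in a chain and charge one for each adjacent pair that disagrees.
Also charge one if the accepting wire reads zero at its gate.
The total charge $W(s)$ satisfies
\[
-4W(s)=\text{constant}+\sum_{e=uv}\sigma_es_us_v
\]
for a signed multigraph whose degree is bounded in terms of $t$.
Thus $\Pi_b\propto e^{-4bW}$.
Label the first reference spin $0$, and label the spins of the outputs $o_v$ by $1,\dots,N$.

The states with $W=0$ correspond bijectively to a sign $s_0$ and an accepted assignment of the free bits.
Let $\A$ and $\B$ consist of those arising from cases (A) and (B).
If there are $f$ free bits, then $|\B|=2^{f-k}$ and $|\A|=2^{f-k-\gamma}$.

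An arbitrary state is determined by $s_0$, the $f$ free spins, and the set of violated gates and chain links.
There are at most $K$ gates and links, so at most $2^{f+1}(K+1)^j$ states have $W=j$.
For $b\ge k+\log K$,
\[
\Pi_b(W>0)\le2^{k+1}\sum_{j\ge1}(K+1)^je^{-4bj}\le e^{-b}.
\]
This proves (1).

For (2), use the following independent fair bits: the sign $s_0$, the string $r=o(s)$, the first $q-1$ shares of each original wire, and the entries of each matrix outside its last row and column.
By Parts (a) and (b), they parametrise $\A$ uniformly, and each spin depends on a number of them bounded in terms of $t$.
For (3), the sign $s_0$ is independent of the wire values on both $\A$ and $\B$.
The outputs are $(1,r)$ in case (A) and $(1,w_*)$ in case (B).
Now apply $(*)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lift} (Simulation at Bounded Width)} \label{apx:lift}

\begin{proof}
\textbf{Part (a): The model.}
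Fix $\beta_0\in(1,\lambda')$, and let $\rho>0$ solve $\rho=\tanh(\beta_0\rho)$.
Let $m$ be the least odd integer with $m\ge K^\alpha$.
A \emph{block} consists of $m$ spins with all pairwise couplings equal to $\beta_0/m$.
The mean of an isolated block has law
\[
\nu(a)\propto\binom{m}{m(1+a)/2}e^{\beta_0ma^2/2}.
\]
The exponential rate of these weights has exactly two maximisers, $\pm\rho$, both nondegenerate.
Call a block with mean $a$ \emph{good} if $\big||a|-\rho\big|\le m^{-1/3}$.
By Stirling's formula, an isolated block is good with probability at least $1-\exp(-cm^{1/3})$.
Take $m$ so large that good blocks have $|a|\ge\rho/2$.

Let $r$ be a constant, chosen below.
Place a block at each vertex, and replace each edge $e$ by a path with $2r$ interior blocks.
Adjacent blocks with means $a,a'$ interact through a factor $\exp(g_1aa')$, where $g_1:=m^{1/6}$.
The exception is the central link of the path, where the factor is $\exp(\sigma_eg_0aa')$, with $g_0:=m^{1/12}$.
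Call the other links \emph{strong}.
This defines an Ising model $\mu$ on at most $(1+Dr)Km$ spins.
Its width is at most $\beta_0+Dg_1/m$, which is below $\lambda'$ for large $K$.

\vspace{5pt}\noindent\textbf{Part (b): Typical states.}
Given the other blocks, the mean of a block has law $\nu$ tilted by $e^{ha}$, with $|h|\le Dg_1$.
So the block fails to be good with probability at most $\exp(2Dg_1-cm^{1/3})$.

Suppose that a strong link joins good blocks of opposite sign.
Negate all the blocks between this link and the central link of its path.
This map is injective, and it multiplies the weight by at least $\exp(g_1\rho^2/2-2g_0)$.
The event in question therefore has probability at most $\exp(2g_0-g_1\rho^2/2)$.

Let $\mathcal E$ be the event that all blocks are good and that every strong link joins blocks of equal sign.
A union bound shows that $1-\mu(\mathcal E)$ is smaller than any power of $1/K$.

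\vspace{5pt}\noindent\textbf{Part (c): Factorisation.}
On $\mathcal E$, the block means are described by their moduli and by the signs $s_v$ of the vertex blocks.
Let $U(a,a')$ be the total weight of a half-path of $r$ strong links, with end moduli $a,a'$, summing the intermediate good moduli against $\nu$.
On good moduli, the matrix $e^{g_1aa'}$ has
\[
\operatorname{diam}\le g_1(2m^{-1/3})^2=4m^{-1/2}.
\]
By (F5), $\operatorname{diam}U\le4m^{-r/2}$.
Fix a good modulus $a_*$, and put $\phi(a):=U(a,a_*)$ and $\psi(a'):=U(a_*,a')/U(a_*,a_*)$.
Then
\[
\big|\log U(a,a')-\log\phi(a)-\log\psi(a')\big|\le4m^{-r/2}.
\]
Up to a factor $\exp(\pm8m^{-r/2})$, the path of an edge $e=uv$ thus has weight $\phi(a_u)\phi(a_v)\chi(\sigma_es_us_v)$, where
\[
\chi(\pm1):=\sum_{a,a'}\nu(a)\nu(a')\psi(a)\psi(a')e^{\pm g_0aa'}
\]
and the sum is over good moduli.
Define $b$ by $e^{2b}:=\chi(1)/\chi(-1)$.
Then $b\ge g_0\rho^2/4\ge K^{\alpha/13}$ for large $K$.

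Let $\nu_v$ be the law on good moduli proportional to $\nu\,\phi^{\deg v}$.
Multiplying over the edges shows that, under $\mu(\cdot\mid\mathcal E)$, the law of the signs and moduli of the vertex blocks is within a factor $\exp(\pm8DKm^{-r/2})$ of $\Pi_b\otimes\bigotimes_v\nu_v$.
Choose $r$ with $\alpha r/2\ge C_1+2$.

\vspace{5pt}\noindent\textbf{Part (d): The map.}
Given $s$, draw independent $a_v\sim\nu_v$ and set $\bar x_v:=s_va_v$.
Under $\mu(\cdot\mid\mathcal E)$ the paths are independent given their endpoints.
Each is a Markov chain on at most $m+1$ states, and can be sampled in polynomial time from its own portion of the seed.
Finally, arrange the spins in each block uniformly subject to its mean, using a separate random permutation.
This defines $\Psi$.
Properties (2) and (3) hold by construction, and (1) follows from Parts (b) and (c).
\end{proof}

\end{document}
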